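# ic-Cone-Convexlikeness of Vector Measures: When the Interior Condition Is Automatic and When It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach's multiplier rules assume ic-cone-convexlikeness, which adds an interior condition to near cone-subconvexlikeness. We study how far this condition can be removed for integral problems with two-valued controls. Let $R$ be the range of a countably additive measure on a standard Borel space with values in a Banach space, and let $K$ be a closed convex cone. We characterize the case where $R+K$ has convex closure, and prove that $R+K$ then contains every interior point of its closure. This global convexity cannot be replaced by near subconvexlikeness at the solution. We construct a Hilbert space problem that satisfies Robinson's condition and has no multiplier, although the cone generated by its extended image is the whole space minus one ray.

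**Key Words.** ic-cone-convexlikeness, vector measures, Lyapunov convexity theorem, Lagrange multipliers, counterexamples.

## 1. Introduction

Let $(\Omega,\Sigma)$ be a standard Borel space and let $Q$ be the set of measurable controls $s:\Omega\to\{-1,1\}$. Let $D$ and $E$ be closed convex cones in real Banach spaces $Y$ and $Z$, with $\{0\}\ne D\ne Y$. Given countably additive measures $\mu_F,\mu_G$ with values in $Y,Z$, we consider the problem

$$\text{(P)}\qquad \min\ F(s)=\bar y+\int s\,d\mu_F,\qquad \text{s.t.}\quad s\in Q,\quad G(s)=\bar z+\int s\,d\mu_G\in -E .$$

Sach (Ref. 1) obtained multiplier rules for general set-valued problems in which $E$ may have empty interior, as the positive cones of $\ell_p$ and $L_p$ do. His hypothesis, ic-cone-convexlikeness, consists of the near subconvexlikeness of Ref. 2 and a further requirement: a certain cone must have the same nonempty interior as its closure. This requirement is automatic for ordering cones with interior points, but not in general (Refs. 1, 3).

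For (P), the requirement amounts to passing from an approximate Lyapunov theorem to an exact one. Convexity of the closure of the range is known for nonatomic measures of bounded variation in reflexive spaces (Ref. 4), and for all nonatomic measures in $\ell_p$, $1\le p<\infty$, $p\neq2$ (Ref. 5; see also Ref. 6). Exact convexity is known when the integration operator is injective on no nonnull set (Ref. 7), or when the measure space is saturated (Ref. 8). All these hypotheses are hereditary: they pass to every restriction of the measure. In finite dimensions, convex ranges of measures with atoms were studied in Refs. 9–11; Ref. 10 also discusses infinite-dimensional extensions.

We make no hereditary assumption and no assumption on atoms or on the Banach space. We show that convexity of the closure alone forces a decomposition of the measure (Theorem 2.1), and that interior points are then attained exactly (Theorem 2.2). We have found neither result in the literature. They remove Sach's further requirement for (P) when the extended image has convex closure and Robinson's condition holds, provided $\operatorname{int}D\neq\emptyset$ (Theorem 3.1). Theorem 3.2 shows that this improvement is impossible if convexity is assumed only for the closure of the conic hull at the solution, as in Refs. 1–2.

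For a set $A$, write $\operatorname{cone}A=\{ta:t>0,\ a\in A\}$. The dual cone of $K$ is $K^+$. A nonempty set $A$ is *closely convex* if $\operatorname{cl}A$ is convex (Ref. 12). It is *i-convex* if $\operatorname{int}A$ is convex and $A\subset\operatorname{cl}\operatorname{int}A$ (Ref. 1). A map $H$ is called:

- *closely $K$-convexlike* if $\operatorname{im}H+K$ is closely convex;
- *nearly $K$-subconvexlike* if $\operatorname{cone}(\operatorname{im}H+K)$ is closely convex;
- *ic-$K$-convexlike* if $\operatorname{cone}(\operatorname{im}H+K)$ is i-convex.

We need three known results.

**Theorem 1.1.** See Ref. 13. Let $\Phi$ be a bounded continuous function on a nonempty closed bounded convex subset of a Hilbert space. Then, for some $\xi$ with $\|\xi\|\le1$, the function $\Phi+\langle\xi,\cdot\rangle$ attains its maximum on this set.

**Theorem 1.2.** See Refs. 14–15. Let $\mathbb E$ be the conditional expectation onto a sub-$\sigma$-algebra $\Sigma_0$ of a standard probability space. There is a measurable partition $A_0,A_1,\dots$ such that:

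(a) for $k\ge1$, every measurable subset of $A_k$ is, up to a null set, the trace on $A_k$ of a set in $\Sigma_0$;

(b) for every $\Sigma_0$-measurable $\theta$ with $0\le\theta\le1$, some $A\subset A_0$ satisfies $\mathbb E\chi_A=\theta\,\mathbb E\chi_{A_0}$.

**Lemma 1.1.** See Ref. 16. Let $\Xi$ be a compact metric space, and let the real function $\psi(\omega,\xi)$ be measurable in $\omega$ and continuous in $\xi\in\Xi$. If $g$ is measurable and $g(\omega)\in\psi(\omega,\Xi)$ for all $\omega$, then $g=\psi(\cdot,\xi(\cdot))$ for some measurable $\xi(\cdot)$.

## 2. ic-Cone-Convexlike Vector Measures

In this section, $\mu$ is a countably additive measure on $(\Omega,\Sigma)$ with values in a real Banach space $W$, and $K\subset W$ is a closed convex cone.

We recall some standard facts (Ref. 17). There is a probability $\lambda$ with $\mu\ll\lambda$. The operator $Tf=\int f\,d\mu$ is weak\*-to-weak continuous on $L_\infty(\lambda)$. There is a bounded operator $S:W^*\to L_1(\lambda)$ with $\langle w^*,Tf\rangle=\int f\,Sw^*\,d\lambda$. Moreover,

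$$\|Tf_n\|\to0\quad\text{if $(f_n)$ is uniformly bounded and $f_n\to0$ in measure.}\tag{1}$$

For $A\in\Sigma$, put

$$Q(A)=\{s:|s|=\chi_A\},\qquad I(A)=\{f:|f|\le\chi_A\},$$
$$R(A)=TQ(A),\qquad C(A)=TI(A).$$

Write $R=R(\Omega)$ and $C=C(\Omega)$. Since $R=2\mu(\Sigma)-\mu(\Omega)$, our results apply equally to the range $\mu(\Sigma)$. The set $C(A)$ is weakly compact and is the closed convex hull of $R(A)$. Hence, $C(A)+K$ is the closed convex hull of $R(A)+K$.

**Theorem 2.1.** The set $R+K$ is closely convex if and only if there is a measurable partition $\Omega=\Omega_1\cup\Omega_2$ such that:

(a) $R(\Omega_1)+K=C(\Omega_1)+K$;

(b) $R(A)+K$ is closely convex for every measurable $A\subset\Omega_2$.

**Theorem 2.2.** If $R+K$ is closely convex, then

$$\operatorname{int}\operatorname{cl}(R+K)\subset R+K .$$

If in addition this interior is nonempty, then $R+K$ is i-convex, and the map $s\mapsto w+Ts$ on $Q$ is ic-$K$-convexlike for every $w\in W$.

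The proofs require some preparation. Put

$$\rho(w)=\operatorname{dist}(w,-K)=\max\{\langle w^*,w\rangle:w^*\in K^+,\ \|w^*\|\le1\}.$$

This function is sublinear, satisfies $\rho\le\|\cdot\|$, and vanishes exactly on $-K$. Let $\mathcal C$ be the family of sets $A$ for which $R(A)+K$ is closely convex. Then,

$$A\in\mathcal C\iff\inf_{s\in Q(A)}\rho(T(s-f))=0\quad\text{for all }f\in I(A).$$

Let $X=S(K^+)$. This is a convex cone in the separable space $L_1(\lambda)$. Fix a dense sequence $x_j=Sw_j^*$ in $X$, with $w_j^*\in K^+$.

We first reduce to the case

$$1\in X.\tag{2}$$

Let $N$ be the set where all $x_j$ vanish. If $h$ is supported in $N$, then $Th\in K\cap(-K)$. Deleting $N$ therefore changes none of the sets $R(A)+K$ and $C(A)+K$. We delete it, and add it to $\Omega_1$ at the end. If $\lambda(N)=1$, both theorems are trivial.

For $t\in(0,1)$, the function

$$x_0=\sum_{j\ge1}t^j\,2^{-j}(1+\|w_j^*\|)^{-1}x_j$$

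belongs to $X$. At almost every remaining point, this is a nonzero power series in $t$. By Fubini's theorem, we can choose $t$ with $x_0\ne0$ a.e. Replace $\mu$ by $(\operatorname{sign}x_0)\mu$ and $\lambda$ by $|x_0|\lambda/\|x_0\|_1$. The sets $R(A)$ and $C(A)$ are unchanged, and each $x\in X$ becomes $\|x_0\|_1x/x_0$. This gives (2) and preserves the density of $(x_j)$.

Take Borel versions of the $x_j$, and let $\pi=(x_j)_{j\ge1}:\Omega\to\mathbb R^{\mathbb N}$. Let $\Sigma_0$ be the $\sigma$-algebra generated by $\pi$, with conditional expectation $\mathbb E$. Each $x\in X$ has a $\Sigma_0$-measurable version, which we always use. In particular,

$$\rho(Th)=\rho(T\mathbb Eh),\qquad h\in L_\infty(\lambda).\tag{3}$$

**Definition 2.1.** A set $A\in\Sigma_0$ is *full* if $\mathbb EQ(A)=\mathbb EI(A)$.

Fullness passes to $\Sigma_0$-measurable subsets and to countable unions. Hence, there is a full set $\Omega_f$ whose complement contains no full set of positive measure. Put

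$$\Omega_+=\bigcap_j\{x_j\ge0\},\qquad \Omega_1=\Omega_f\cup\Omega_+,\qquad\Omega_2=\Omega\setminus\Omega_1 .$$

Given $f\in I(\Omega_1)$, choose $s\in Q(\Omega_1)$ with $s=-1$ on $\Omega_+$ and $\mathbb Es=\mathbb Ef$ on $\Omega_f\setminus\Omega_+$. Then, $\int(s-f)x\,d\lambda\le0$ for all $x\in X$, so $Tf\in Ts+K$. Thus,

$$R(\Omega_1)+K=C(\Omega_1)+K.\tag{4}$$

**Lemma 2.1.** The family $\mathcal C$ is closed under finite disjoint unions. If $A\in\mathcal C$ and $x\in X$, then $A\cap\{x=0\}\in\mathcal C$.

**Proof.** The first claim follows from the sublinearity of $\rho$. For the second, let $A'=A\cap\{x=0\}$ and $f\in I(A')$. Put $f'=f-\chi_A\operatorname{sign}x\in I(A)$, and choose $s_n\in Q(A)$ with $\rho(T(s_n-f'))\to0$. If $x=Sw^*$ with $w^*\in K^+$, then

$$\int_{A\setminus A'}|s_n-f'|\,|x|\,d\lambda=\langle w^*,T(s_n-f')\rangle\le\|w^*\|\,\rho(T(s_n-f'))\to0 .$$

So, $s_n-f'\to0$ in measure on $A\setminus A'$. By (1), $\rho(T(s_n\chi_{A'}-f))\to0$. □

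**Lemma 2.2.** For $A\in\Sigma_0$, the set $\mathbb EQ(A)$ is closed in $L_2(\lambda)$.

**Proof.** Take the partition of Theorem 1.2, and put

$$\Xi=[-1,1]\times\{-1,1\}^{\mathbb N},\qquad\psi(\omega,\xi)=\sum_{k\ge0}\xi_k\,\mathbb E\chi_{A_k}(\omega).$$

We choose nonnegative versions of the $\mathbb E\chi_{A_k}$ with sum $1$, so $\psi$ is continuous in $\xi$. By Theorem 1.2, $\mathbb EQ(A)$ consists of the functions $\chi_A\psi(\cdot,\xi(\cdot))$ with $\xi(\cdot)$ measurable for $\Sigma_0$. An $L_2$-limit $g$ of such functions is an a.e. limit of a subsequence. Since $\psi(\omega,\Xi)$ is compact, it contains $g(\omega)$ for a.e. $\omega\in A$. Lemma 1.1 gives $g\in\mathbb EQ(A)$. □

**Definition 2.2.** Let $\lambda(B)>0$ and $\varphi\in L_2(B)$. The pair $(B,\varphi)$ is *rigid*, with constants $M,\eta>0$, if

$$\int\varphi h\,d\lambda+\|h\|_2^2\le M\rho(Th),\qquad\forall h\in\eta I(B).\tag{5}$$

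The next lemma is patterned on Men'shov's correction theorem. It turns inequality (5) into exact identities outside a small set.

**Lemma 2.3.** Let (5) hold, let $a,\tau>0$, and let $g\in aI(B)$. Then, there is $w^*\in K^+$ with $\|w^*\|\le M\tau$ and

$$\lambda\big(B\cap\{Sw^*\ne\tau\varphi+g\}\big)\le\frac{16a}{\eta\tau}\,\lambda(B).$$

**Proof.** For $t>0$, let $d$ be the distance in $L_1(B)$ from $t\varphi+g$ to the convex set $\{Sw^*:w^*\in K^+,\ \|w^*\|\le Mt\}$. By the Hahn–Banach theorem and (5),

$$\eta d=\sup_{h\in\eta I(B)}\Big[\int(t\varphi+g)h\,d\lambda-tM\rho(Th)\Big]\le\sup_h\Big[\int gh\,d\lambda-t\|h\|_2^2\Big]\le\frac{a^2\lambda(B)}{4t}.$$

We iterate this estimate. Put $a_k=4^{-k}a$, $t_k=2^{-k-1}\tau$, and $g_0=g$. Given $g_k\in a_kI(B)$, choose $w_k^*\in K^+$ with $\|w_k^*\|\le Mt_k$ such that $r_k=t_k\varphi+g_k-Sw_k^*$ satisfies

$$\|r_k\|_{L_1(B)}\le a_k^2\lambda(B)/(\eta t_k).$$

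Let $N_k=B\cap\{|r_k|>a_{k+1}\}$ and $g_{k+1}=r_k\chi_{B\setminus N_k}$. Chebyshev's inequality gives

$$\lambda(N_k)\le 8\cdot2^{-k}a\lambda(B)/(\eta\tau).$$

On $B\setminus\bigcup_kN_k$, we have

$$\sum_{k<n}Sw_k^*=\Big(\sum_{k<n}t_k\Big)\varphi+g-g_n\to\tau\varphi+g.$$

Hence, $w^*=\sum_{k\ge0}w_k^*$ has the required properties. □

**Lemma 2.4.** If $(B,\varphi)$ is rigid and $B\cap\Omega_+=\emptyset$, then $(B',0)$ is rigid for some $B'\subset B$.

**Proof.** At each point of $B$, some $x_j$ is negative. So, the values at that point of the nonnegative rational combinations of $1,x_1,x_2,\dots$ are dense in $\mathbb R$. There are countably many such combinations, and all lie in $X$ by (2). Hence, for one of them, say $x=Sv^*$ with $v^*\in K^+$, the set

$$B_1=B\cap\{|\varphi+x|\le\eta/64\}$$

has positive measure. Put $\varphi_1=\varphi+x$. Since $\int xh\,d\lambda\le\|v^*\|\rho(Th)$, the pair $(B_1,\varphi_1)$ is rigid with the same $\eta$.

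Apply Lemma 2.3 on $B_1$ with $\tau=1$, $g=-2\varphi_1$, and $a=\eta/32$. We get $u^*\in K^+$ with $Su^*=-\varphi_1$ on a set $B'\subset B_1$ of measure at least $\lambda(B_1)/2$. For $h\in\eta I(B')$, add the inequality $-\int\varphi_1h\,d\lambda\le\|u^*\|\rho(Th)$ to (5) for $(B_1,\varphi_1)$. This removes the linear term. □

The following proposition is the main step.

**Proposition 2.1.** If $R+K$ is closely convex, there is no rigid pair $(B,\varphi)$ with $B\subset\Omega_2$.

**Proof.** Suppose that there is one. By Lemma 2.4, we may take $\varphi=0$. We shall find a full subset of $\Omega_2$ of positive measure, contrary to the choice of $\Omega_f$.

*Step 1: passage to $\Sigma_0$.* The function $\mathbb E\chi_B$ is nonzero and vanishes off $\Omega_2$. By inner regularity of the distribution of $\pi$, there are $\kappa>0$ and a compact set $\Gamma\subset\mathbb R^{\mathbb N}$ such that

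$$U:=\pi^{-1}(\Gamma)\subset\Omega_2,\qquad\lambda(U)>0,\qquad\mathbb E\chi_B\ge\kappa\ \text{ on }U.$$

Replace $B$ by $B\cap U$, which has positive measure. For a $\Sigma_0$-measurable $h\in\kappa\eta I(U)$, put $h'=h\chi_B/\mathbb E\chi_B$ on $U$ and $h'=0$ elsewhere. Then, $h'\in\eta I(B)$ and $\mathbb Eh'=h$. By (3) and (5),

$$\|h\|_2^2\le\|h'\|_2^2\le M\rho(Th).\tag{6}$$

*Step 2: countably many corrections.* Let $M_0=16M\|S\|/\eta$. By Lemma 2.3, for $g\in aI(B)$ and $\delta>0$, there is $x\in X$ with

$$\|x\|_1\le M_0a/\delta,\qquad\lambda(B\cap\{x\ne g\})\le\delta\lambda(B).\tag{7}$$

For $n\ge1$, put $\delta_n=2^{-n-2}/n$ and $\varepsilon_n=2^{-n}\delta_n/M_0$. Partition $\Gamma$ into finitely many nonempty Borel sets $\Gamma_{n,i}$, on each of which the first $n$ coordinates vary by at most $\varepsilon_n$. Choose $\gamma^{n,i}\in\Gamma_{n,i}$, and put

$$U_{n,i}=\pi^{-1}(\Gamma_{n,i}),\qquad g_{n,j}=\sum_i(\gamma^{n,i}_j-x_j)\chi_{U_{n,i}},\quad j\le n.$$

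Then, $|g_{n,j}|\le\varepsilon_n$. Apply (7) to $g_{n,j}\chi_B$ with $\delta=\delta_n$. This gives $z_{n,j}\in X$ with $\|z_{n,j}\|_1\le2^{-n}$. Apply (7) also to $-\chi_B$ and to all $\chi_{B\cap U_{n,i}}$, with values of $\delta$ whose sum is at most $1/4$. This gives $u\in X$ and $y_{n,i}\in X$.

The exceptional sets have total measure at most $\lambda(B)/2$. Hence, the set

$$U_0=\{\omega\in U:\ u=-1,\ \ y_{n,i}=\chi_{U_{n,i}}\text{ for all }n,i,\ \ z_{n,j}=g_{n,j}\text{ for all }j\le n\}$$

has positive measure. It belongs to $\Sigma_0$.

*Step 3: members of $\mathcal C$ that nearly lie in $U$.* Let $V_{n,i}$ be the set of points of $\Omega$ where

$$u=-1,\qquad y_{n,i}=1,\qquad y_{n,i'}=0\ \ (i'\ne i),\qquad x_j+z_{n,j}=\gamma^{n,i}_j\ \ (j\le n).$$

The first condition says that $1+u\in X$ vanishes. Each of the others has the form $x=c$ with $x\in X$ and $c\in\mathbb R$. Where $u=-1$, this means that $x+|c|$ vanishes if $c\le0$, and that $x+cu$ vanishes if $c>0$. In either case, the function lies in $X$.

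Thus, $V_{n,i}$ is the common zero set of finitely many elements of $X$. Since $\Omega\in\mathcal C$, Lemma 2.1 gives $V_{n,i}\in\mathcal C$. For fixed $n$, these sets are disjoint, and $V_{n,i}\supset U_0\cap U_{n,i}$. Therefore,

$$U_0\subset V_n:=\bigcup_iV_{n,i}\in\mathcal C .$$

At almost every $\omega$, we have $z_{n,j}(\omega)\to0$ as $n\to\infty$ for every $j$. If such an $\omega$ lies in infinitely many $V_n$, then $\pi(\omega)$ is a coordinatewise limit of points $\gamma^{n,i}\in\Gamma$. Since $\Gamma$ is closed, $\omega\in U$. Hence,

$$\lambda(V_n\setminus U)\to0.\tag{8}$$

*Step 4: $U_0$ is full.* Let $f\in I(U_0)$. Choose $s_n\in Q(V_n)$ with $\rho(T(s_n-f))\le1/n$, and put $h_n=\mathbb E(s_n\chi_U-f)\in2I(U)$. By (3), (8), and (1),

$$\rho(Th_n)\le1/n+\|T(s_n\chi_{V_n\setminus U})\|\to0.$$

Applying (6) to $\kappa\eta h_n/2$ gives $\|h_n\|_2\to0$. Multiplying by $\chi_{U_0}$, we obtain $\mathbb E(s_n\chi_{U_0})\to\mathbb Ef$. Since $s_n\chi_{U_0}\in Q(U_0)$, Lemma 2.2 gives $\mathbb Ef\in\mathbb EQ(U_0)$. So, $U_0$ is full, a contradiction. □

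**Proof of Theorem 2.1.** Sufficiency follows from Lemma 2.1. For necessity, (a) is (4). Suppose that some $A\subset\Omega_2$ is not in $\mathcal C$. Then, for some $f_0\in I(A)$,

$$\delta:=\inf_{s\in Q(A)}\rho(T(s-f_0))>0.$$

Let $M=4/\delta$. By (1) and Theorem 1.1, for some $\xi$ with $\|\xi\|_2\le1$, the function

$$\Phi(f)=\|f\|_2^2+\int\xi f\,d\lambda-M\rho(T(f-f_0))$$

attains its maximum over $I(A)$ at a point $f_1$. We have $\Phi(f_0)\ge-1$, while $\Phi\le-2$ on $Q(A)$. So, $B=A\cap\{|f_1|\le1-\eta\}$ has positive measure for some $\eta>0$.

For $h\in\eta I(B)$, the inequality $\Phi(f_1+h)\le\Phi(f_1)$ and the sublinearity of $\rho$ give (5) with $\varphi=2f_1+\xi$. This contradicts Proposition 2.1. □

**Proof of Theorem 2.2.** Let $\operatorname{cl}(R+K)=C+K$ contain the closed ball with center $w$ and radius $r>0$. The set

$$\mathcal F=\{f\in I(\Omega):w-Tf\in K\}$$

is nonempty, convex, and closed in $L_2(\lambda)$.

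We use Robinson's error bound (Ref. 18), whose short proof we include. Let $f\in I(\Omega)$ and $\varepsilon>\rho(Tf-w)$. Choose $v$ with $\|v\|\le\varepsilon$ and $w-Tf+v\in K$. Choose $g\in I(\Omega)$ with $w-(r/\varepsilon)v-Tg\in K$. With $\theta=\varepsilon/(r+\varepsilon)$, we get

$$f':=(1-\theta)f+\theta g\in\mathcal F,\qquad\|f'-f\|_\infty\le2\varepsilon/r.\tag{9}$$

By Theorem 1.1, for some $\xi$ with $\|\xi\|_2\le1$, the function

$$\Psi(f)=\int_{\Omega_2}f^2\,d\lambda+\int\xi f\,d\lambda$$

attains its maximum over $\mathcal F$ at a point $f_1$. On $I(\Omega)$, $\Psi$ is 3-Lipschitz for the supremum norm.

Suppose that $B=\Omega_2\cap\{|f_1|\le1-\eta\}$ has positive measure for some $\eta>0$. For $h\in\eta I(B)$, we have $\rho(T(f_1+h)-w)\le\rho(Th)$. Applying (9) to $f=f_1+h$ and letting $\varepsilon\downarrow\rho(Th)$, we obtain

$$\Psi(f_1+h)\le\Psi(f_1)+(6/r)\rho(Th).$$

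This is (5) with $\varphi=2f_1+\xi$, contrary to Proposition 2.1. Hence, $|f_1|=1$ a.e. on $\Omega_2$. By (4),

$$w\in R(\Omega_2)+C(\Omega_1)+K=R(\Omega_2)+R(\Omega_1)+K=R+K.$$

Thus, $\operatorname{int}(R+K)=\operatorname{int}(C+K)$. If this convex set is nonempty, it is dense in $C+K$. So, $R+K$ and all its translates are i-convex. The last claim follows because the conic hull of an i-convex set is i-convex (Ref. 1, Proposition 2.5). □

**Remark 2.1.** The use of exposed faces in Lemma 2.1 has a finite-dimensional precedent in Ref. 11. Producing two-valued functions by a generic choice among relaxed ones is the idea of the category proofs of Lyapunov's theorem (Ref. 19).

**Remark 2.2.** The part $\Omega_1$ in Theorem 2.1 cannot be omitted, even for nonatomic measures and $K=\{0\}$.

**Example 2.1.** Let $\Omega=[0,1]\times\{1,2,\dots\}$, $W=L_2[0,1]$, and $Tf=\sum_n2^{-n}f(\cdot,n)$. By binary expansion, $R=C=\{w:|w|\le1\text{ a.e.}\}$. But if $A\subset[0,1]\times\{n\}$ is nonnull, then $R(A)$ is symmetric and lies on a sphere of positive radius about $0$. So, $R(A)$ is not closely convex, and $\Omega_2$ must be null.

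**Remark 2.3.** Two classical examples mark further limits of Theorem 2.2.

(i) Without interior points, even the center of $C$ may be missed. Let $Tf=(2^{-n}\hat f(n))_n\in\ell_2$, where $\hat f(n)$ are the Walsh coefficients of $f$. Then, $R$ is closely convex (Ref. 4), but $0\notin R$, since $T$ is injective. This is essentially Lyapunov's example (Ref. 17).

(ii) Finite additivity does not suffice. Let $\delta_{\mathcal U}$ be the 0–1 charge of a free ultrafilter on $\{1,2,\dots\}$. The range of $A\mapsto\sum_{n\in A}2^{-n}+\delta_{\mathcal U}(A)$ is dense in $[0,2]$ and omits $1$. For such charges, see Ref. 20.

## 3. Optimization with Two-Valued Controls

We return to (P), and apply Section 2 with $W=Y\times Z$, $\mu=(\mu_F,\mu_G)$, and $K=D\times E$. The formulas for $F$ and $G$ extend to the relaxed controls $f\in I(\Omega)$. Fix a feasible control $s_0$, and put

$$H_\beta(s)=\big(F(s)-F(s_0),\ G(s)-\beta G(s_0)\big),\qquad s\in Q.$$

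The multiplier rules of Ref. 1 use the following hypotheses.

**Assumption (A).** $H_\beta$ is ic-$K$-convexlike for some $\beta\in[0,1)$.

**Condition (CQ).** $\operatorname{cl}\operatorname{cone}(G(Q)+E)=Z$.

We compare them with Robinson's condition for the relaxed problem.

**Condition (RC).** $0\in\operatorname{int}\big(G(I(\Omega))+E\big)$.

**Proposition 3.1.** Assumption (A) implies $\operatorname{int}(C+K)\ne\emptyset$. Together with (CQ), it implies (RC).

**Proof.** The set $\Delta=H_\beta(I(\Omega))+K$ is a translate of $C+K$, and so is closed and convex. It contains $0=H_\beta(s_0)+(0,-(1-\beta)G(s_0))$. Hence,

$$\operatorname{cone}(H_\beta(Q)+K)\subset\bigcup_{n\ge1}n\Delta.$$

By (A) and Baire's theorem, $\Delta$ has interior points. Then, so does the convex set $G(I(\Omega))+E$, which contains $0$. If $0$ were a boundary point of it, a supporting functional would contradict (CQ). □

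**Theorem 3.1.** Let $(F,G)$ be closely $K$-convexlike on $Q$.

(i) Assumption (A) holds if and only if $\operatorname{int}(C+K)\neq\emptyset$. In that case, it holds for every feasible $s_0$ and every $\beta\in[0,1)$.

(ii) If $\operatorname{int}D\ne\emptyset$, then (A) and (CQ) together are equivalent to (RC).

**Proof.** Part (i) follows from Proposition 3.1 and Theorem 2.2.

For (ii), it remains to derive (A) and (CQ) from (RC). Since $F(I(\Omega))$ is bounded and $\operatorname{int}D\neq\emptyset$, there is a nonempty open set $Y_0$ with $Y_0-F(I(\Omega))\subset D$. Then,

$$Y_0\times\big(G(I(\Omega))+E\big)\subset(\bar y,\bar z)+C+K.\tag{10}$$

So, $C+K$ has interior points, and (A) follows from (i). By close convexlikeness, $G(Q)+E$ is dense in $G(I(\Omega))+E$, which is a neighborhood of $0$. This gives (CQ). □

**Corollary 3.1.** Let $(F,G)$ be closely $K$-convexlike, let $\operatorname{int}D\ne\emptyset$, and let (RC) hold.

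(i) If $s_0$ is weakly efficient, there are $y^*\in D^+\setminus\{0\}$ and $z^*\in E^+$ with $\langle z^*,G(s_0)\rangle=0$ and

$$\langle y^*,F(s)\rangle+\langle z^*,G(s)\rangle\ge\langle y^*,F(s_0)\rangle,\qquad\forall s\in Q.\tag{11}$$

(ii) If $Y=\mathbb R$ and $D=\mathbb R_+$, then (P) and its relaxation have the same optimal value.

**Proof.** Under (A) and (CQ), part (i) is Theorem 3.1(ii) of Ref. 1.

For (ii), let $f\in I(\Omega)$ satisfy $G(f)\in-E$, and take $y\in Y_0$. By (10), for $0<t\le1$, the point $((1-t)F(f)+ty,\,0)$ is interior to $(\bar y,\bar z)+C+K$. By Theorem 2.2, some feasible $s\in Q$ satisfies $F(s)\le(1-t)F(f)+ty$. Let $t\to0$. □

One might hope to replace close convexlikeness here by near subconvexlikeness at $s_0$. The next theorem rules this out.

**Theorem 3.2.** There is a problem (P) with a nonatomic measure, $Y=\mathbb R$, $D=\mathbb R_+$, $Z=L_2[0,1]$, and $E=\{0\}$, which has the following properties.

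(i) Conditions (RC) and (CQ) hold. Feasible controls exist, and all of them are optimal.

(ii) For every feasible $s_0$ and every $\beta\in[0,1)$,

$$\operatorname{cone}(H_\beta(Q)+K)=(\mathbb R\times Z)\setminus\{(\alpha,0):\alpha<0\}.\tag{12}$$

In particular, $H_\beta$ is nearly $K$-subconvexlike, and this cone has interior points.

(iii) No nonzero $(y^*,z^*)\in D^+\times E^+$ satisfies (11). The optimal value is $0$, whereas the relaxed value is $-1$.

**Proof.** Let $(\Omega',\mathbb P)$ be a standard probability space carrying the following independent variables: a sequence of standard normal variables, a symmetric sign $c$, and a variable $v$ uniform on $[0,1]$. Let $\zeta:Z\to L_2(\mathbb P)$ be the linear isometry that maps an orthonormal basis to the normal variables. Define a bounded operator $\nu:L_2(\mathbb P)\to Z$ by

$$\langle\nu f,z\rangle=\sqrt{\pi/2}\int f\,\zeta(z)\,d\mathbb P,\qquad z\in Z.$$

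This is the usual Gaussian representation of the Hilbert ball as the range of a measure.

Let $\Omega$ be the disjoint union of $[0,1]$ and $\Omega'$. Writing $s=(s',s'')$, put

$$F(s)=\int c\,s''\,d\mathbb P,\qquad G(s)=s'-\nu s''.$$

Both maps are bounded on $L_2$, so they come from countably additive nonatomic measures.

Let $e\in Z$ be a unit vector, $\delta\ge0$, and $|\theta|\le1$. Define

$$s''=\begin{cases}\operatorname{sign}\zeta(e),&|\zeta(e)|>\delta,\\ c,&|\zeta(e)|\le\delta,\ v\le(1+\theta)/2,\\ -c,&\text{otherwise.}\end{cases}$$

For $z\perp e$, the variable $\zeta(z)$ is independent of $s''$. Also, $\sqrt{\pi/2}\int_{\{|\zeta(e)|>\delta\}}|\zeta(e)|\,d\mathbb P=\exp(-\delta^2/2)$. Therefore,

$$\nu s''=\exp(-\delta^2/2)\,e,\qquad\int c\,s''\,d\mathbb P=\theta\,m(\delta),\tag{13}$$

where $m(\delta)=\mathbb P(|\zeta(e)|\le\delta)\sim\sqrt{2/\pi}\,\delta$ as $\delta\to0$. Taking the relaxed value $s'=0$, we see that $G(I(\Omega))$ contains the unit ball of $Z$. This proves (RC).

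Next, every two-valued $s'$ is a unit vector of $Z$. If $G(s)=0$, then

$$1=\langle\nu s'',s'\rangle=\sqrt{\pi/2}\int s''\zeta(s')\,d\mathbb P\le\sqrt{\pi/2}\int|\zeta(s')|\,d\mathbb P=1.$$

Hence, $s''=\operatorname{sign}\zeta(s')$ a.e., and $F(s)=0$. Conversely, each such pair is feasible, by (13) with $\delta=0$. So, every feasible control is optimal and $H_\beta=(F,G)$. Moreover, the cone in (12) meets $\mathbb R\times\{0\}$ exactly in $\mathbb R_+\times\{0\}$.

Now, let $\alpha\in\mathbb R$ and $z\in Z\setminus\{0\}$. Put $s'=1$ where $z\ge0$ and $s'=-1$ elsewhere. For small $t>0$,

$$\|s'-tz\|_2^2=1-2t\|z\|_1+t^2\|z\|_2^2\in(0,1).$$

Define $\delta>0$ and a unit vector $e$ by $s'-tz=\exp(-\delta^2/2)\,e$. Then, $\delta^2\sim2t\|z\|_1$ as $t\to0$. So, $m(\delta)$ is of order $\sqrt t$, and $t|\alpha|\le m(\delta)$ for small $t$. With $\theta=t\alpha/m(\delta)$, formula (13) gives a two-valued control satisfying

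$$(F(s),G(s))=t(\alpha,z).$$

This proves (12), and hence also (CQ).

A pair in $D^+\times E^+$ satisfying (11) is nonnegative on the dense cone (12), so it is zero. Finally, $F\ge-1$ on $I(\Omega)$, and the relaxed control $(0,-c)$ gives $G=0$ and $F=-1$. □

We close with a lower bound for the cones that motivated Ref. 1. Its proof is the standard cotype argument.

**Proposition 3.2.** Let $Z$ be $\ell_p$ or $L_p[0,1]$, with $1\le p<\infty$, and let $E$ be a closed convex subcone of the positive cone. Some problem (P) with these $Z$ and $E$ satisfies Assumption (A) if and only if $p\ge2$.

**Proof.** Let $q$ be the conjugate exponent. Suppose that (A) holds and $p<2$. By Proposition 3.1, the set $\{\int f\,d\mu_G:f\in I(\Omega)\}+E$ contains a ball with center $z$ and radius $r>0$. Let $S$ be the density operator of $\mu_G$, and take disjointly supported positive unit vectors $z_n^*\in Z^*$. Then, $z_n^*\in E^+$ and $\langle z_n^*,z\rangle\to0$. Minimizing $z_n^*$ over the ball gives

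$$\langle z_n^*,z\rangle-r\ge-\|Sz_n^*\|_1.$$

After discarding finitely many terms, $\|Sz_n^*\|_1\ge r/2$. Khintchine's inequality now gives, for every $k$,

$$\|S\|\,k^{1/q}\ge\operatorname*{Ave}_{\pm}\Big\|\sum_{n\le k}\pm Sz_n^*\Big\|_1\ge\frac1{\sqrt{2k}}\sum_{n\le k}\|Sz_n^*\|_1\ge\frac{r\sqrt k}{2\sqrt2}.$$

This is impossible, since $q>2$.

If $p\ge2$, then $Z^*$ embeds isometrically in $L_1[0,1]$ (Ref. 21). Since $Z$ is reflexive, the adjoint of the embedding is the integration operator of a countably additive $Z$-valued measure. It maps $I([0,1])$ onto the unit ball of $Z$. Let $G$ be this operator preceded by integration in the second variable on $\Omega=[0,1]^2$. Then, $G(Q)$ is the unit ball. With $F=0$ and $D=\mathbb R_+\subset Y=\mathbb R$, Theorem 3.1 gives (A). □

**Remark 3.1.** Proposition 2.7 of Ref. 1 identifies what must be added to near subconvexlikeness to obtain Assumption (A), and Corollary 2.1 there supplies it when $\operatorname{int}K\ne\emptyset$. For (P), Theorem 3.1 supplies it for every closed $K=D\times E$, provided that the extended image $(F,G)(Q)+K$ has convex closure with an interior point. By Proposition 3.1, the interior point is necessary for (A). By Theorem 3.2, the convexity cannot be moved from the extended image to its conic hull. We make no claim about controls with more than two values.
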